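\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

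\begin{document}

\title{Reservoir Computing Universality\\ With Copies of One Fixed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echo state networks are known to be universal in the $L^p$ sense for arbitrary stochastic semi-infinite inputs. The reservoirs behind this statement are built for the target, and their connected components grow with the accuracy. It is shown that neither feature is needed. An explicit contractive $\tanh$ network, whose size depends only on the input dimension $n$, is constructed so that uncoupled copies of it with a linear readout approximate every $p$-integrable functional of every input process. For scalar inputs this network has $101$ neurons, and the copies differ only by arbitrarily small random perturbations of the biases. For $n\geq 2$ the input weights of one neuron vary as well, and some variation of the input weights is unavoidable. The proof rests on a result for general activation functions: a piecewise analytic sigmoid admits universal reservoirs made of uncoupled modules of bounded size if and only if it is not semialgebraic. In that case modules with $2n+5$ neurons suffice for all inputs, and $n+5$ suffice under an exponential moment condition, while fewer than $n$ fail already for Gaussian inputs.
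\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} classical universality theorems for feedforward networks \cite{Cybenko,Hornik} reach any accuracy by placing more and more copies of a single unit side by side and combining their outputs linearly. The unit itself never grows. This paper proves a statement of the same kind for filters, that is, for causal and time-invariant transformations of semi-infinite input sequences.

The approximants are echo state networks (ESNs) \cite{Jaeger}, which are the reservoir systems
\begin{equation}\label{eq:ESN}
\x_t=\sigma(A\x_{t-1}+C\z_t+\bzeta),\qquad y_t=\bW^\top\x_t,
\end{equation}
with inputs $\z_t\in\R^n$, states $\x_t\in\R^N$, and an activation function $\sigma$ that acts on each component. In applications $A$, $C$, and $\bzeta$ are fixed beforehand and only $\bW$ is trained. Our starting point is the theorem of Gonon and Ortega \cite[Theorem~III.8]{GO}: if $\sigma$ is bounded, continuous, and non-constant, then for every input process and every $p\in[1,\infty)$, each $p$-integrable functional of the input is an $L^p$ limit of ESN outputs. Their proof stores the last $K$ inputs in a chain of neurons. The length $K$ and all the weights depend on the target and on the accuracy.

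Related results are known in several settings. Uniform approximation of fading memory filters by ESNs was proved in \cite{GrO,GO2} and has recently been obtained in continuous time in \cite{AOR}. Random reservoirs with a special structure are treated in \cite{GGO,HHD,LY}, and parallel concatenations of networks that serve a whole class of targets in \cite{YT}. Wide networks with random weights and trained biases are studied in \cite{Williams}. In these constructions the number of interconnected neurons is allowed to grow with the accuracy. Simpler reservoirs, such as filter banks, cycles, or diagonal linear systems, are universal when a nonlinear readout couples their states \cite{BC,Maass,LFT,ParalESN}. The fixed reservoirs with finite-dimensional output of \cite{Sugiura} also need nonlinear readouts. For linear controlled differential equations with linear readouts, diagonal systems are not universal \cite{Cirone}, and the universality theorem for block-diagonal ones in \cite{Walker} lets the largest block tend to infinity.

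The goal of this work is {\it to prove $L^p$ universality with a linear readout when the reservoir consists of uncoupled copies of one finite network that is chosen once and for all}. As in \cite{GO}, the input need not be stationary or bounded, it need not have moments, and the target is only required to be $p$-integrable. There are three statements.
\begin{itemize}
\item For every transcendental sigmoid, the matrix $A$ in the theorem of Gonon and Ortega can be taken block-diagonal with blocks of size $2n+5$. Under an exponential moment condition, size $n+5$ suffices (Theorem~\ref{thm:modules}).
\item For $\sigma=\tanh$ one can take $A=I_k\otimes A_*$, where $A_*$ is an explicit matrix whose non-zero entries are all equal. The copies differ by arbitrarily small changes of the biases and, if $n\geq2$, by the input weights of one neuron. One sequence of such copies works for all targets, all input processes, and all $p$ (Theorem~\ref{thm:fixed}). This is the main result. For bounded scalar inputs it is enough to vary one real parameter (Corollary~\ref{cor:one}).
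\item Bounded blocks cannot work for all the activations allowed in \cite{GO}. With a semialgebraic activation no block size is large enough (Proposition~\ref{prop:negative}). This gives an exact criterion for piecewise analytic sigmoids (Corollary~\ref{cor:dichotomy}).
\end{itemize}

A network of fixed size has finitely many parameters, yet it has to resolve arbitrarily many time lags. Moreover, with semi-infinite inputs there is no initial instant from which it could count time. We let the input provide that instant: a rare event resets some neurons, which then relax along a transcendental orbit and weight the subsequent inputs by algebraically independent factors. To freeze the weights we use analytic continuation in the biases.

Several ingredients are borrowed. The duality argument is that of \cite{Cybenko,Hornik,GO}. Rare events serve as markers in ergodic theory \cite{KS}. The fact that a set of directions contained in no algebraic hypersurface is enough for approximation, or for identifying a measure, appears in \cite{LP,CFR}. The complex poles of $\tanh$ were used in \cite{Fefferman} to identify networks from their outputs. The negative result adapts the dimension count of \cite{Bernstein,Zeilberger}.

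\section{Preliminaries}

\subsection{Notation}

Let $\N=\{0,1,\ldots\}$ and $\Z_-=\{\ldots,-1,0\}$. The space $\Zc_n:=(\R^n)^{\Z_-}$ carries the product topology and its Borel $\sigma$-algebra. The map $T\colon\Zc_n\to\Zc_n$, $(T\z)_t:=\z_{t-1}$, deletes the most recent entry. The components of $\z_t$ are $z_t^i$. The symbol $\one$ denotes a vector of ones and $1_E$ the indicator of a set $E$. Measures are finite and signed unless stated otherwise, $|\nu|$ is the total variation of $\nu$, and $\nu|_E$ is its restriction to $E$.

\subsection{Filters, functionals, and stochastic inputs}

A functional is a Borel map $H\colon\Zc_n\to\R$. It determines the causal and time-invariant filter $U_H(\z)_{-k}:=H(T^k\z)$. An input process is a $\Zc_n$-valued random variable $\bZ$. Its law is denoted by $\mu_\bZ$, and $\|H(\bZ)\|_p:=\E[|H(\bZ)|^p]^{1/p}$. If $\bZ$ is stationary, then $T^k\bZ$ has law $\mu_\bZ$, so that
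\begin{equation}\label{eq:stationary}
\sup_{t\in\Z_-}\|U_H(\bZ)_t-U_{H'}(\bZ)_t\|_p=\|H(\bZ)-H'(\bZ)\|_p .
\end{equation}
For stationary inputs, every approximation of functionals below is thus also an approximation of filters.

\subsection{Echo state networks and modules}

A \emph{sigmoid} is a Lipschitz function $\sigma\colon\R\to\R$ with finite limits $\sigma_-\neq\sigma_+$ at $-\infty$ and $+\infty$. Its Lipschitz constant is denoted by $\Lambda$. It is \emph{transcendental} if there is an open interval on which it is real-analytic and satisfies no equation $P(u,\sigma(u))=0$ with a non-zero polynomial $P$. Examples are $\tanh$, the logistic function, $\arctan$, and $\mathrm{erf}$.

A \emph{module} with $m$ neurons is a triple $(A,C,\bzeta)$ as in \eqref{eq:ESN} with $N=m$. It is \emph{stable} if the matrix $\Lambda|A|$, with entries $\Lambda|A_{ij}|$, has spectral radius less than one. The stable modules form an open set that is star-shaped about the origin. If $A$ is block triangular, then stability depends only on its diagonal blocks.

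For a stable module, the positive vector $\mathbf{q}:=\sum_{k\geq0}(\Lambda|A|)^k\one$ satisfies $\Lambda|A|\mathbf{q}=\mathbf{q}-\one$. The state update is therefore a contraction for the norm $\max_i|x^i|/q^i$, uniformly in the input. Since $\sigma$ is bounded, the state equation has exactly one solution for each input, which is the echo state property. The \emph{state functional} $\x(\z):=\x_0$ is a uniform limit of continuous functions of finitely many inputs. It is hence bounded and continuous, that is, it has fading memory. For each $\z$ it also depends continuously on the module.

An ESN is \emph{made of modules with $m$ neurons} if $A$ is block-diagonal with $m\times m$ blocks. Its functional $H^{A,C,\bzeta}_\bW(\z):=y_0$ is then a linear combination of components of the state functionals of the modules, and every such combination arises in this way.

\subsection{Annihilating measures}\label{sec:duality}

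A measure $\nu$ on $\Zc_n$ \emph{annihilates} a family of bounded continuous functionals if each of them has integral zero. Let $p\in[1,\infty)$ have conjugate exponent $p'$. By the Hahn--Banach theorem, if the span of the family is not dense in $L^p(\mu_\bZ)$, then the family is annihilated by $F\mu_\bZ$ for some non-zero $F\in L^{p'}(\mu_\bZ)$. Likewise, if the span is not dense in $C(\Kc)$ for a compact set $\Kc\subset\Zc_n$, then the family is annihilated by a non-zero measure on $\Kc$.

We shall also use the following consequence of Fubini's theorem.
\begin{itemize}
\item[(G)] Let $\nu$ be a measure and let $f_0,f_1,\ldots$ be Borel maps into $\R^d$. For Lebesgue-almost every $\bm{\eta}\in\R^d$, it holds $|\nu|$-almost everywhere that $\bm{\eta}\cdot f_j=\bm{\eta}\cdot f_k$ only if $f_j=f_k$.
\end{itemize}

\section{$L^p$-universality results}

We first allow the modules to have different weights. We then show that, for $\tanh$, changes of the weights can be replaced by changes of the biases. The last part shows which hypotheses cannot be dropped.

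\subsection{Modules of bounded size}

\begin{proposition}\label{prop:core}
Let $\sigma$ be a transcendental sigmoid. Let $\nu$ be a measure on $\Zc_n$ such that for each $t\in\Z_-$ there is $\alpha>0$ with
\begin{equation}\label{eq:exp}
\int e^{\alpha\|\z_t\|}\dd|\nu|(\z)<\infty .
\end{equation}
Suppose that the image of $\nu$ under $\z\mapsto(\z_0,\x(T\z))$ is zero whenever $\x$ is the state functional of a stable module with $n+4$ neurons. Then $\nu=0$.
\end{proposition}

\begin{proof}
In an interval on which $\sigma$ is analytic and transcendental, choose $b$ with $\sigma'(b)\neq0$ and $\sigma(b)\notin\{\sigma_-,\sigma_+\}$. The substitution $\x=\sigma(b)\one+\sigma'(b)\tilde\x$ turns stable modules with activation $\tilde\sigma(u):=(\sigma(b+u)-\sigma(b))/\sigma'(b)$ into stable modules with activation $\sigma$. The hypothesis therefore holds for $\tilde\sigma$. Hence we may assume that $\sigma$ is analytic and transcendental on an interval $J=(-r,r)$ and that
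\[
\sigma(0)=0,\qquad\sigma'(0)=1,\qquad\sigma'>0\text{ on }J,\qquad\sigma_\pm\notin\sigma(J).
\]
Statements about almost every $\z$ refer to $|\nu|$.

\emph{Step 1: the inputs that follow a marker.} Let $s$ be the state functional of a stable module with one neuron, let $\bm{\eta}\in\R^{n+1}$, and set
\[
\Phi(\z):=(\z_0,s(T\z)),\qquad\varphi(\z):=\bm{\eta}\cdot\Phi(\z).
\]
Call $\theta\in\R$ regular if $|\nu|(\varphi\circ T^k=\theta)=0$ for all $k\in\N$. This excludes only countably many values. For an interval $I=(\theta_1,\theta_2)$ with regular endpoints, define
\[
\kappa_I(\z):=\inf\{k\geq2:\varphi(T^k\z)\in I\}\in\{2,3,\ldots,\infty\}.
\]
We claim that for each integer $\tau\geq2$,
\begin{equation}\label{eq:step1}
\text{the image of $\nu|_{\{\kappa_I=\tau\}}$ under $\z\mapsto(\z_0,\ldots,\z_{-\tau+1})$ is zero.}
\end{equation}

Choose $R,\Gamma,\varepsilon>0$ and $\bc\in\R^n$. For $i=1,\ldots,n$, choose $a_i\in(0,1/\Lambda)$ and $u^i\in(0,r)$, and put $\gamma_i:=(a_i\sigma_+-u^i)/\sigma_-$. Add to the neuron $s$ the following $n+3$ neurons:
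\begin{equation}\label{eq:module}
\begin{aligned}
p^j_t&=\sigma\big(R(\bm{\eta}\cdot(\z_t,s_{t-1})-\theta_j)\big),&&j=1,2,\\
d_t&=\sigma\big(\Gamma(\beta_{t-1}-1)+\varepsilon\,\bc\cdot\z_t\big),\\
y^i_t&=\sigma\big(a_iy^i_{t-1}+\Gamma\beta_{t-1}+\gamma_i(d_{t-1}-\sigma_-)+\varepsilon z^i_t\big),&&i=1,\ldots,n,
\end{aligned}
\end{equation}
where $\beta_t$ abbreviates $(p^1_t-p^2_t)/(\sigma_+-\sigma_-)$. The reservoir matrix is triangular and its diagonal entries have modulus less than $1/\Lambda$, so the module is stable. By hypothesis, $\nu$ annihilates every bounded continuous function of $(\z_0,d_{-1},\mathbf{y}_{-1})$.

Let first $R\to\infty$ and then $\Gamma\to\infty$. The solution of $y_t=\sigma(ay_{t-1}+e_t)$, $\Lambda|a|<1$, depends continuously on $(e_t)\in[-\infty,\infty]^{\Z_-}$ in the product topology, because it is a uniform limit of continuous functions of finitely many $e_t$. The states therefore converge for almost every $\z$, and the annihilation property passes to the limit by dominated convergence. In the limit, $\beta_{-k}=1_I(\varphi(T^k\z))$. Moreover, $d_t=\sigma(\varepsilon\,\bc\cdot\z_t)$ if $\beta_{t-1}=1$, $d_t=\sigma_-$ if $\beta_{t-1}=0$, and
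\begin{equation}\label{eq:limit}
y^i_t=\begin{cases}
\sigma_+,&\beta_{t-1}=1,\\
\sigma\big(u^i+\gamma_i\sigma(\varepsilon\,\bc\cdot\z_{t-1})+\varepsilon z^i_t\big),&\beta_{t-1}=0,\ \beta_{t-2}=1,\\
\sigma(a_iy^i_{t-1}+\varepsilon z^i_t),&\beta_{t-1}=\beta_{t-2}=0.
\end{cases}
\end{equation}

Suppose that $\tau=2$ and let $g$ be continuous with compact support. Since $\sigma_-\neq0$, the function $g(\z_0,d_{-1}/\varepsilon)$ tends to $1_{\{\kappa_I=2\}}g(\z_0,\bc\cdot\z_{-1})$ as $\varepsilon\to0$. The image of $\nu|_{\{\kappa_I=2\}}$ under $(\z_0,\bc\cdot\z_{-1})$ is thus zero for every $\bc$. Taking Fourier transforms gives \eqref{eq:step1}.

Suppose now that $L:=\tau-2\geq1$. Define functions of $(a,u)$ by
\begin{equation}\label{eq:clock}
u_1:=u,\qquad u_{j+1}:=a\sigma(u_j),\qquad
\pi_k:=a^{k-1}\prod_{j=L+1-k}^{L}\sigma'(u_j),\quad k=1,\ldots,L.
\end{equation}
For $0<a<1/\Lambda$ and $0<u<r$, the sequence $(u_j)$ is positive and strictly decreasing. By \eqref{eq:limit}, the limit of $y^i_{-1}$ as $\varepsilon\to0$ is
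\[
\sigma_+\ \text{ if }\kappa_I=2,\qquad
\sigma(u_{\kappa_I-2}(a_i,u^i))\ \text{ if }3\leq\kappa_I<\infty,\qquad
0\ \text{ if }\kappa_I=\infty.
\]
Different values of $\kappa_I$ give different limits. Put $y_*^i:=\sigma(u_L(a_i,u^i))$. Then $|y^i_{-1}-y^i_*|/\varepsilon\to\infty$ if $\kappa_I\neq\tau$. If $\kappa_I=\tau$, the second case in \eqref{eq:limit} applies at $t=-L$ and the third for $-L<t\leq-1$. The chain rule then gives
\[
\frac{y^i_{-1}-y^i_*}{\varepsilon}\longrightarrow S^i(\z):=\sum_{k=1}^L\pi_k(a_i,u^i)\,z^i_{-k}+\gamma_i\pi_L(a_i,u^i)\,\bc\cdot\z_{-L-1}.
\]
Testing with $g(\z_0,(\mathbf{y}_{-1}-\mathbf{y}_*)/\varepsilon)$, for $g$ continuous with compact support, shows that the image of $\nu|_{\{\kappa_I=\tau\}}$ under $(\z_0,S^1,\ldots,S^n)$ is zero.

For $q\in\N$, condition \eqref{eq:exp} allows us to define the polynomial
\[
P_q(\bom_0,\ldots,\bom_{L+1}):=\int_{\{\kappa_I=\tau\}}\Big(\sum_{k=0}^{L+1}\bom_k\cdot\z_{-k}\Big)^q\dd\nu .
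\]
The integral of $(\bom_0\cdot\z_0+\sum_iS^i)^q$ over $\{\kappa_I=\tau\}$ is zero. Hence $P_q$ vanishes whenever
\[
\omega_k^i=\pi_k(a_i,u^i)\quad(1\leq k\leq L,\ 1\leq i\leq n),\qquad
\bom_{L+1}=\Big(\sum_i\gamma_i\pi_L(a_i,u^i)\Big)\bc .
\]
The scalar in front of $\bc$ is an analytic function of the pairs $(a_i,u^i)$. It is non-zero when all the pairs coincide and $\gamma_i\neq0$, and so it is non-zero on a dense set. As $\bc$ is arbitrary, continuity allows us to drop the constraint on $\bom_{L+1}$. Lemma~\ref{lem:independent}, applied for one index $i$ at a time, now gives $P_q=0$. Thus all the moments of the image measure in \eqref{eq:step1} vanish. By \eqref{eq:exp} and H\"older's inequality its Fourier transform is real-analytic, and \eqref{eq:step1} follows.

\emph{Step 2: summing over the markers.} Let
\[
E^s_\tau:=\{\z:\Phi(T^\tau\z)\neq\Phi(T^k\z)\text{ for }2\leq k<\tau\}.
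\]
We claim that
\begin{equation}\label{eq:step2}
\text{the image of $\nu|_{E^s_\tau}$ under $\Pi^s(\z):=(\z_0,\ldots,\z_{-\tau},s(T^{\tau+1}\z))$ is zero.}
\end{equation}
Take $\bm{\eta}$ as in (G) for the maps $\Phi\circ T^k$. Divide $\R$ into intervals $I$ with regular endpoints, and let $\theta_I$ be the left endpoint of $I$. The sum $\sum_Ie^{\mathrm{i}\theta_I}1_{\{\kappa_I=\tau\}}$ has at most one non-zero term at each $\z$. Along a sequence of such divisions whose mesh tends to zero, it converges almost everywhere to $e^{\mathrm{i}\varphi(T^\tau\z)}1_{E^s_\tau}(\z)$. Therefore \eqref{eq:step1} implies that
\[
\int_{E^s_\tau}\exp\Big(\mathrm{i}\sum_{k=0}^{\tau-1}\bom_k\cdot\z_{-k}+\mathrm{i}\,\bm{\eta}\cdot\big(\z_{-\tau},s(T^{\tau+1}\z)\big)\Big)\dd\nu=0
\]
for all $\bom_0,\ldots,\bom_{\tau-1}$ and almost all $\bm{\eta}$. By continuity this holds for all $\bm{\eta}$, which proves \eqref{eq:step2}.

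\emph{Step 3: separating the histories.} Take $\bm{\ell}\in\R^n$ as in (G) for the maps $\z\mapsto\z_{-k}$. For small $\delta>0$, let $s^\delta$ be the state functional of $s_t=\sigma(\delta^2s_{t-1}+\delta\,\bm{\ell}\cdot\z_t)$. Then, for almost every $\z$ and all $j,k\in\N$,
\begin{equation}\label{eq:separate}
T^j\z\neq T^k\z\quad\Longrightarrow\quad s^\delta(T^j\z)\neq s^\delta(T^k\z)\text{ for all sufficiently small }\delta.
\end{equation}
Indeed, let $t_0\leq0$ be the latest time at which $\z':=T^j\z$ and $\z'':=T^k\z$ differ. For small $\delta$, the arguments of $\sigma$ at the times $t_0,\ldots,0$ lie in $J$ for both inputs. At time $t_0$ they differ by $\delta\,\bm{\ell}\cdot(\z'_{t_0}-\z''_{t_0})+O(\delta^2)\neq0$. Since $\sigma$ is injective on $J$ and the later inputs agree, the two states differ at all the times $t_0,\ldots,0$.

For $\tau\geq2$ and $2\leq j\leq\tau$, define
\[
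E_\tau:=\{\z:T^\tau\z\neq T^k\z\text{ for }2\leq k<\tau\},\qquad
Y_{\tau,j}:=E_\tau\cap\{\z:T^{\tau+1}\z=T^j\z\}.
\]
Take $s=s^\delta$. Because $s(\z)$ is a function of $\Phi(\z)$, \eqref{eq:separate} shows that $1_{E^s_\tau}\to1_{E_\tau}$ almost everywhere as $\delta\to0$. Furthermore, $s(T^j\z)$ is a continuous function of $\Pi^s(\z)$. For bounded Borel $g$ we may thus test \eqref{eq:step2} with $g(\z_0,\ldots,\z_{-\tau})$, and also with its product by the indicator of $\{s(T^{\tau+1}\z)=s(T^j\z)\}$. Letting $\delta\to0$ we obtain that
\begin{equation}\label{eq:step3}
\text{the images of $\nu|_{E_\tau}$ and of $\nu|_{Y_{\tau,j}}$ under $\z\mapsto(\z_0,\ldots,\z_{-\tau})$ are zero.}
\end{equation}

\emph{Step 4: conclusion.} Each $\z\in Y_{\tau,j}$ is recovered from $(\z_0,\ldots,\z_{-\tau})$ by repeating the block $\z_{-j},\ldots,\z_{-\tau}$ periodically into the past. This reconstruction is a continuous map, so \eqref{eq:step3} gives $\nu|_{Y_{\tau,j}}=0$. Now $E_2=\Zc_n$ and $E_\tau\setminus E_{\tau+1}\subset\bigcup_jY_{\tau,j}$. By induction, $\nu=\nu|_{E_\tau}$ for every $\tau$. By \eqref{eq:step3}, all the finite-dimensional marginals of $\nu$ vanish, and hence $\nu=0$.
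\end{proof}

\begin{theorem}\label{thm:modules}
Let $\sigma$ be a transcendental sigmoid, $p\in[1,\infty)$, $\bZ$ any $\R^n$-valued input process, and $H$ a functional with $\|H(\bZ)\|_p<\infty$. For every $\varepsilon>0$ there is an ESN made of stable modules with $2n+5$ neurons such that
\begin{equation}\label{eq:approx}
\|H(\bZ)-H^{A,C,\bzeta}_\bW(\bZ)\|_p<\varepsilon .
\end{equation}
If for each $t$ there is $\alpha>0$ with $\E[e^{\alpha\|\bZ_t\|}]<\infty$, then modules with $n+5$ neurons suffice.
\end{theorem}

\begin{proof}
Let $m$ be the stated module size. Suppose that $\nu=F\mu_\bZ$, with $F\in L^{p'}(\mu_\bZ)$, annihilates the components of the state functionals of all stable modules with $m$ neurons. We have to show that $\nu=0$.

Let $\x$ be the state functional of a stable module with $m-1$ neurons. Adding a neuron that feeds into no neuron preserves stability. Hence
\[
\int\sigma\big(\bal\cdot(\z_0,\x(T\z))+b\big)\dd\nu=0\quad\text{for all }\bal\text{ and }b.
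\]
By \cite[Theorem~1]{Hornik}, the functions $\bv\mapsto\sigma(\bal\cdot\bv+b)$ span a dense subspace of $L^1$ of any finite positive measure on a Euclidean space. It follows that
\begin{equation}\label{eq:image}
\text{the image of $\nu$ under $\z\mapsto(\z_0,\x(T\z))$ is zero.}
\end{equation}
Under the moment condition, H\"older's inequality shows that $\nu$ satisfies \eqref{eq:exp}. Proposition~\ref{prop:core} then settles the case $m=n+5$.

For $m=2n+5$, choose $b$ with $\sigma'(b)\neq0$ and $\delta>0$. Apply \eqref{eq:image} to the module formed by the $n$ neurons $\bv_t=\sigma(b\one+\delta\z_t)$ and an arbitrary stable module with $n+4$ neurons whose input at time $t$ is $\bv_{t-1}$. For bounded Borel $f$, the image of $f(\z_0)\nu$ under $\z\mapsto(\ldots,\bv_{-2},\bv_{-1})$ then satisfies the hypotheses of Proposition~\ref{prop:core}, since the $\bv_t$ are bounded. This image is therefore zero. Moreover, $(\bv_t-\sigma(b)\one)/(\delta\sigma'(b))\to\z_t$ as $\delta\to0$. Dominated convergence gives $\int f(\z_0)g(\z_{-1},\ldots,\z_{-K})\dd\nu=0$ for all $K$ and all bounded continuous $g$. Thus $\nu=0$.
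\end{proof}

\subsection{Copies of one fixed network}

In this part $\sigma=\tanh$. Set $m:=3n+4$ and fix any number $w$ with $0<w<m^{-1/3}$. Consider the network below, in which each bullet stands for a bias or a vector of biases, chosen separately for every neuron. There are five groups of $n$ neurons that receive and delay the input:
\begin{equation}\label{eq:line}
\begin{gathered}
\bv^0_t=\tanh(\z_t+\bullet),\qquad
\bv^1_t=\tanh(w\bv^0_{t-1}+\bullet),\qquad
\bv^2_t=\tanh(w\bv^1_{t-1}+\bullet),\\
\mathbf{h}_t=\tanh(\z_t+\bullet),\qquad
\bar{\mathbf{h}}_t=\tanh(w\bv^0_{t-1}+\bullet).
\end{gathered}
\end{equation}
Write $\bv_t:=(\bv^0_t,\bv^1_t,\bv^2_t)\in\R^{3n}$ and $\bX_t:=(x^1_t,\ldots,x^m_t,\bv_t)\in\R^{m+3n}$. The remaining neurons are
\begin{equation}\label{eq:fixed}
\begin{aligned}
q^{ij}_t&=\tanh(wX^j_{t-1}+\bullet),&&0\leq i\leq m,\quad1\leq j\leq m+3n,\\
r^i_t&=\tanh\Big(w\sum\nolimits_jq^{ij}_{t-1}+\bullet\Big),&&0\leq i\leq m,\\
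x^i_t&=\tanh(wr^i_{t-1}+\bullet),&&1\leq i\leq m,\\
x^0_t&=\tanh\big(wr^0_{t-1}+w\one\cdot(\mathbf{h}_{t-1}+\bar{\mathbf{h}}_{t-1})+\bc\cdot\z_t+\bullet\big).
\end{aligned}
\end{equation}
This is a module $(A_*,C_\bc,\bzeta)$ with
\[
M:=18n^2+53n+30
\]
neurons, where $\bzeta\in\R^M$ collects the biases. Every non-zero entry of $A_*$ equals $w$, and $\bc\in\R^n$ enters only one row of $C_\bc$. All the cycles of the network run through the layers $x\to q\to r\to x$, and the block of $A_*^3$ that belongs to $x^1,\ldots,x^m$ is $w^3\one\one^\top$. The spectral radius of $A_*$ is thus $m^{1/3}w<1$ and the module is stable. Denote by $G_{\bc,\bzeta}(\z):=x^0_0$ the functional of its last neuron. For $n=1$ we have $M=101$ and may take $w=1/2$.

\begin{theorem}\label{thm:fixed}
Let $U\subset\R^M$ be non-empty and open, and let $\Cc\subset\R^n$ be such that $\{\omega\bc:\omega\in\R,\ \bc\in\Cc\}$ is dense in $\R^n$. Let $(\bc_j,\bzeta_j)_{j\geq1}$ be any sequence whose closure contains $\Cc\times U$, and consider the stable reservoirs with activation $\tanh$ given by
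\begin{equation}\label{eq:copies}
A=I_k\otimes A_*,\qquad
C=\begin{pmatrix}C_{\bc_1}\\ \vdots\\ C_{\bc_k}\end{pmatrix},\qquad
\bzeta=\begin{pmatrix}\bzeta_1\\ \vdots\\ \bzeta_k\end{pmatrix},\qquad k\geq1.
\end{equation}
Then for every $p\in[1,\infty)$, every $\R^n$-valued input process $\bZ$, and every functional $H$ with $\|H(\bZ)\|_p<\infty$,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\ \inf_{\bW\in\R^{kM}}\|H(\bZ)-H^{A,C,\bzeta}_\bW(\bZ)\|_p=0 .
\end{equation}
The same reservoirs approximate uniformly every continuous functional on a compact subset of $\Zc_n$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:duality}, it suffices to show that a measure $\nu$ that annihilates all the $G_{\bc_j,\bzeta_j}$ is zero.

\emph{Step 1: all biases are available.} By dominated convergence, $\int G_{\bc,\bzeta}\dd\nu=0$ on $\Cc\times U$. The function $\tanh$ is bounded and holomorphic on a strip around $\R$. Lemma~\ref{lem:analytic} therefore shows that this integral is real-analytic in $\bzeta\in\R^M$, and so
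\begin{equation}\label{eq:allbias}
\int G_{\bc,\bzeta}\dd\nu=0\quad\text{for all }\bc\in\Cc\text{ and }\bzeta\in\R^M .
\end{equation}

\emph{Step 2: a change of parameters.} Fix $\bc\in\Cc$. Give the neurons $\bv$ zero bias, and give $\mathbf{h}$ and $\bar{\mathbf{h}}$ arbitrary biases $\bm{\beta},\bar{\bm{\beta}}\in\R^n$. Their contribution to the argument of $x^0_0$ is
\[
S(\z):=w\sum_{i=1}^n\big[\tanh(z^i_{-1}+\beta^i)+\tanh(w\tanh z^i_{-2}+\bar\beta^i)\big].
\]
For $\rho_{ij}>0$, $\lambda\in(-1,1)$, and $b_i\in\R$, give the neurons $q^{ij}$, $r^i$, and $x^i$ the biases
\[
-\tfrac12\log\rho_{ij},\qquad\operatorname{artanh}\lambda-w(m+3n),\qquad b_i-w\lambda,
\]
respectively. Then $r^i_t=\tanh(\operatorname{artanh}\lambda-Q_i(\bX_{t-2}))$, where
\[
Q_i(\bX):=2w\sum_j\frac{\rho_{ij}e^{-2wX^j}}{1+\rho_{ij}e^{-2wX^j}} .
\]
By the addition formula for $\tanh$, we have $w(r^i_t-\lambda)=F_i(\bX_{t-2})$ with
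\[
F_i:=\frac{w(\lambda^2-1)\tanh Q_i}{1-\lambda\tanh Q_i}.
\]
Consequently, \eqref{eq:fixed} reduces to
\begin{equation}\label{eq:reduced}
x^i_t=\tanh\big(F_i(\bX_{t-3})+b_i\big)\quad(1\leq i\leq m),\qquad
x^0_0=\tanh\big(\bc\cdot\z_0+S(\z)+F_0(\bX_{-3})+b_0\big).
\end{equation}

\emph{Step 3: biases become weights.} Substitute
\[
\rho_{ij}=\frac{\gamma_{ij}}{2w^2(1+\lambda^2)},
\]
and consider \eqref{eq:reduced} for \emph{all} $\lambda\in\R$ and $|\gamma_{ij}|<\gamma_*$, where $\gamma_*>0$ is small. On the cube $[-1,1]^{m+3n}$, both $Q_i$ and its gradient are $O(\gamma_*/(1+\lambda^2))$, with constants that depend only on $n$ and $w$. For small $\gamma_*$ we thus have $|\lambda\tanh Q_i|\leq1/2$. It follows that $F_i$ is real-analytic in $(\bX,\gamma,\lambda)$, and that its gradient in $\bX$ is $O(\gamma_*)$ uniformly in $\lambda$. We fix $\gamma_*$ so that \eqref{eq:reduced} is a contraction with constant $1/2$ in the maximum norm.

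By Lemma~\ref{lem:analytic}, $\int x^0_0\dd\nu$ is then real-analytic in $(\gamma,\lambda)$. By \eqref{eq:allbias} it vanishes on the open set where $|\lambda|<1$ and all $\gamma_{ij}>0$. It therefore vanishes for all $\lambda\in\R$ and $|\gamma_{ij}|<\gamma_*$, although these parameters need not come from real biases. As $\lambda\to\infty$,
\[
F_i(\bX)\longrightarrow\sum_j\gamma_{ij}e^{-2wX^j}
\]
uniformly on the cube. Since the contraction constant does not depend on $\lambda$, the solutions of \eqref{eq:reduced} converge uniformly too.

To describe the limit system, define for $k\in\Z_-$, with exponentials taken componentwise,
\[
\psi(u):=e^{-2w\tanh u},\qquad
\bm{\xi}_k:=\big(e^{-2wx^i_{3k}}\big)_{1\leq i\leq m},\qquad
\tilde\z_k:=e^{-2w\bv_{3k-3}}\in\R^{3n}.
\]
The limit system reads $\bm{\xi}_k=\psi(\tilde A\bm{\xi}_{k-1}+\tilde C\tilde\z_k+\mathbf{b})$, where $\mathbf{b}=(b_1,\ldots,b_m)$ and the entries of $\tilde A$ and $\tilde C$ are the $\gamma_{ij}$ with $i\geq1$. This is a module with activation $\psi$, with $3n$ inputs and $3n+4$ neurons, and with freely variable small weights. Denote its state functional by $\bm{\xi}$ and collect the $\gamma_{0j}$ in a vector $\bal$. We have shown that
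\begin{equation}\label{eq:virtual}
\int\tanh\big(\bc\cdot\z_0+S(\z)+\bal\cdot(\tilde\z_0,\bm{\xi}(T\tilde\z))+b_0\big)\dd\nu=0
\end{equation}
for all small $(\tilde A,\tilde C,\bal)$ and all $\mathbf{b}$, $b_0$, $\bm{\beta}$, $\bar{\bm{\beta}}$.

The function $\psi$ is a sigmoid that is bounded and holomorphic on a strip, and $\tilde\z$ is bounded. We apply Lemma~\ref{lem:analytic} once more, treating the integrand as an additional state component with no feedback. The set of stable modules is open and connected, so \eqref{eq:virtual} holds for all $\bal$ and all stable modules $(\tilde A,\tilde C,\mathbf{b})$ with activation $\psi$.

The sigmoid $\psi$ is transcendental. Indeed, it is holomorphic and $\mathrm{i}\pi$-periodic on the half-plane $\operatorname{Re}u>0$. If $P(u,\psi(u))=0$, then for each $u>0$ the polynomial $P(\cdot,\psi(u))$ has the infinitely many roots $u+\mathrm{i}\pi\Z$. As $\psi$ is not constant, $P=0$.

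\emph{Step 4: conclusion.} Lemma~\ref{lem:translates}, applied to the variable $b_0$ in \eqref{eq:virtual}, shows that for every $\omega\neq0$,
\[
\int e^{\mathrm{i}\omega\bc\cdot\z_0}\,e^{\mathrm{i}\omega S(\z)}\,e^{\mathrm{i}\omega\bal\cdot(\tilde\z_0,\bm{\xi}(T\tilde\z))}\dd\nu=0 .
\]
With $f:=e^{\mathrm{i}\omega w\tanh}$, the middle factor is the product of the $2n$ functions $f(z^i_{-1}+\beta^i)$ and $f(w\tanh z^i_{-2}+\bar\beta^i)$. Each of them has its own free bias. By Lemma~\ref{lem:translates} they can be replaced, one at a time, by arbitrary bounded Borel functions of $z^i_{-1}$ and $z^i_{-2}$, respectively.

Given $\bom_1,\bom_2\in\R^n$, let $\tilde\nu$ be the image under $\z\mapsto\tilde\z$ of the complex measure
\[
\exp\big(\mathrm{i}(\omega\bc\cdot\z_0+\bom_1\cdot\z_{-1}+\bom_2\cdot\z_{-2})\big)\,\nu .
\]
Since $\bal$ is arbitrary, the image of $\tilde\nu$ under $\tilde\z\mapsto(\tilde\z_0,\bm{\xi}(T\tilde\z))$ has zero Fourier transform. The real and imaginary parts of $\tilde\nu$ thus satisfy the hypotheses of Proposition~\ref{prop:core}, with activation $\psi$ and input dimension $3n$. Hence $\tilde\nu=0$.

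Finally, $\tilde\z_k$ is a homeomorphic image of $(\z_{3k-3},\z_{3k-4},\z_{3k-5})$, so every $\z_t$ with $t\leq-3$ is a Borel function of $\tilde\z$. It follows that $\int\exp(\mathrm{i}\sum_{k=0}^K\bom_k\cdot\z_{-k})\dd\nu=0$ whenever $\bom_0=\omega\bc$ with $\omega\neq0$ and $\bc\in\Cc$. These vectors are dense in $\R^n$. All the finite-dimensional marginals of $\nu$ therefore vanish, and $\nu=0$.
\end{proof}

\begin{remark}
Draw the $\bzeta_j$ independently and uniformly from an arbitrarily small cube. For $n=1$ take $\bc_j=1$. For $n\geq2$ draw the $\bc_j$ uniformly from the unit sphere, independently of each other and of the biases. The hypothesis of Theorem~\ref{thm:fixed} then holds almost surely. Outside a single null set, \eqref{eq:main} is thus valid for all $p$, $\bZ$, and $H$ at once. For stationary inputs, \eqref{eq:stationary} makes the approximation uniform in time.
\end{remark}

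For bounded scalar inputs the biases can be confined to a line, and no randomness is needed.

\begin{corollary}\label{cor:one}
Let $n=1$, let $\bal\in(0,\infty)^M$ have rationally independent entries, and let $b_1,b_2,\ldots$ be a bounded sequence of distinct real numbers. For every $L>0$, the reservoirs \eqref{eq:copies} with $\bc_j=1$ and $\bzeta_j=b_j\bal$ approximate uniformly every continuous functional on $\Kc:=[-L,L]^{\Z_-}$. In particular, \eqref{eq:main} holds for all input processes with values in $\Kc$.
\end{corollary}

\begin{proof}
Let $\nu$ be a measure on $\Kc$ that annihilates the functionals $G_{1,b_j\bal}$, and put $f(\bzeta):=\int G_{1,\bzeta}\dd\nu$. The zeros of the real-analytic function $b\mapsto f(b\bal)$ accumulate, so it vanishes identically.

In the variables $\rho_i:=e^{-2\zeta^i}$, the $i$th component of the state update is $(1-\rho_ie^{-2u^i})/(1+\rho_ie^{-2u^i})$, where $\mathbf{u}=A_*\x+C_1z_0$. For $\x\in[-2,2]^M$, $\z\in\Kc$, and $\bm{\rho}$ near the origin, this map satisfies the hypotheses of Lemma~\ref{lem:analytic}. When all the $\zeta^i$ are large, we thus have an absolutely convergent expansion
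\[
f(\bzeta)=\sum_{\mathbf{k}\in\N^M}f_{\mathbf{k}}\,e^{-2\mathbf{k}\cdot\bzeta}.
\]
The numbers $\mathbf{k}\cdot\bal$ are distinct, and only finitely many lie below any bound. If some $f_{\mathbf{k}}$ were non-zero, the non-zero term with the least $\mathbf{k}\cdot\bal$ would dominate $f(b\bal)$ as $b\to\infty$, which is impossible. So $f$ vanishes on an open set and hence everywhere. This is \eqref{eq:allbias} with $\Cc=\{1\}$, and the proof of Theorem~\ref{thm:fixed} gives $\nu=0$.
\end{proof}

\subsection{Necessity of the hypotheses}

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial equations and inequalities. A function is semialgebraic if its graph is. Examples are $\max(-1,\min(u,1))$, $u/(1+|u|)$, and $u/\sqrt{1+u^2}$, all of which are covered by the theorem in \cite{GO}.

\begin{proposition}\label{prop:negative}
Let the $\bZ_t$ be independent, with a common density $f$ that is bounded below by a positive constant on a non-empty open set $O\subset\R^n$. Let $\sigma$ be continuous. Among the ESNs with the echo state property and a Borel state functional, consider one of the following classes:
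\begin{itemize}
\item[(i)] those made of modules with $m$ neurons, where $m$ is fixed and $\sigma$ is semialgebraic;
\item[(ii)] those made of modules with $m<n$ neurons;
\item[(iii)] those for which all the rows of $C$ lie in a fixed finite set, where $n\geq2$.
\end{itemize}
Then there are a bounded functional $H$ of finitely many inputs and $\varepsilon>0$ such that no member of the class satisfies \eqref{eq:approx}, for any $p\in[1,\infty)$.
\end{proposition}

\begin{proof}
For $K\geq1$, regard the state at time $0$ as a continuous function $\Psi(\bv)$ of $\bv=(\z_0,\ldots,\z_{-K+1})$, with the state at time $-K$ frozen. In each case we find $K$ and a non-zero $\chi\in C_c^\infty(O^K)$ such that
\begin{equation}\label{eq:orthogonal}
\int\Psi(\bv)\chi(\bv)\dd\bv=0
\end{equation}
for every network in the class and every frozen state. This proves the proposition. Indeed, define $H(\z):=\chi(\bv)/\prod_{k<K}f(\z_{-k})$ if $\bv\in O^K$, and $H(\z):=0$ otherwise. Conditioning on the inputs up to time $-K$ shows that $\E[H(\bZ)Y]=0$ for every integrable output $Y$ of the class. Hence $\|H(\bZ)-Y\|_p\geq\|H(\bZ)\|_2^2/\sup|H|>0$. Non-integrable outputs are at infinite distance from $H(\bZ)$.

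In cases (i) and (ii) it is enough to verify \eqref{eq:orthogonal} for a single module.

(i) Let $\bm{\vartheta}\in\R^d$, $d=m^2+mn+3m$, consist of the parameters of the module, the frozen state, and a vector $\mathbf{y}\in\R^m$. Compositions of semialgebraic maps are semialgebraic \cite[Section~2.2]{BCR}. The set of pairs $(\bv,\bm{\vartheta})$ with $\Psi(\bv)\leq\mathbf{y}$ componentwise is therefore semialgebraic. Choose $K$ with $nK\geq d+2$ and take $\chi$ from Lemma~\ref{lem:semialgebraic}. The image of $\chi\dd\bv$ under $\Psi$ then has zero distribution function, which gives \eqref{eq:orthogonal}.

(ii) Let $K=n$, and let $\mathcal{D}$ be the determinant of the $n\times n$ matrix of commuting operators $\partial/\partial z^i_{-k}$, with rows indexed by $i$. The input matrix of a module has a non-zero vector $\mathbf{e}$ in its kernel, so $\mathbf{e}\cdot\nabla_{\z_{-k}}\Psi=0$ for all $k$ in the sense of distributions. If $e^i\neq0$, then replacing the $i$th row by $(\mathbf{e}\cdot\nabla_{\z_{-k}}/e^i)_k$ does not change the determinant. Hence $\mathcal{D}\Psi=0$. Take $\chi=\mathcal{D}\phi$, with $\phi\in C_c^\infty(O^K)$ chosen so that $\chi\neq0$.

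(iii) Let $K=1$. For each allowed row choose a non-zero vector $\mathbf{e}_l$ orthogonal to it. Then $\mathcal{D}:=\prod_l(\mathbf{e}_l\cdot\nabla)$ annihilates every component of $\Psi$, and we conclude as in (ii).
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $n\geq1$, let $p\in[1,\infty)$, and let $\sigma$ be a sigmoid that is real-analytic outside a finite set. The following are equivalent:
\begin{itemize}
\item[(a)] For some $m$, the functionals of the ESNs made of stable modules with $m$ neurons are dense in $L^p(\mu_\bZ)$ for every input process $\bZ$.
\item[(b)] The statement in (a) holds with $m=2n+5$.
\item[(c)] The function $\sigma$ is not semialgebraic.
\end{itemize}
\end{corollary}

\begin{proof}
An analytic function on an open interval that satisfies a non-trivial polynomial equation is semialgebraic \cite[Proposition~8.1.8]{BCR}. So (c) implies that $\sigma$ is transcendental on one of its finitely many intervals of analyticity, and Theorem~\ref{thm:modules} gives (b). Clearly (b) implies (a), and (a) implies (c) by Proposition~\ref{prop:negative}(i).
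\end{proof}

\section{Conclusion}

The $L^p$ universality of $\tanh$ echo state networks, for arbitrary input processes and arbitrary $p$-integrable targets, is already attained by uncoupled copies of one explicit finite network. Neither the size nor the recurrent weights of this network depend on the task, and arbitrarily weak disorder in the biases is enough, together with one variable row of input weights when $n\geq2$. Among piecewise analytic sigmoids, modules of bounded size suffice exactly for those that are not semialgebraic.

Like the theorem in \cite{GO}, these are density statements. They give no bound on the number of copies or on the size of the readout weights. We have also not determined the least module size exactly. For a transcendental sigmoid it lies between $n$ and $n+5$ for independent standard Gaussian inputs, and between $n$ and $2n+5$ if all input processes are to be covered.

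\appendix[Auxiliary Lemmas]

\begin{lemma}\label{lem:independent}
Let $\sigma$ be analytic and transcendental on $J=(-r,r)$, with $|\sigma(u)|\leq\Lambda|u|$. Let $L\geq1$ and define $\pi_1,\ldots,\pi_L$ by \eqref{eq:clock}. If a polynomial $P$ satisfies $P(\pi_1,\ldots,\pi_L)=0$ for all $0<a<1/\Lambda$ and $0<u<r$, then $P=0$.
\end{lemma}

\begin{proof}
The $u_j$ are analytic functions from $\Omega:=(-1/\Lambda,1/\Lambda)\times J$ to $J$. Independence below means algebraic independence over $\R$, in the field of fractions of the analytic functions on $\Omega$.

First, we show that if $f$ is analytic on $J$ and $f,\sigma$ are independent, then $a,f(u_1),\ldots,f(u_l)$ are independent for every $l$. The case $l=0$ is clear. For the induction step, write a polynomial relation as
\[
\sum_ef(u_1)^eP_e\big(a,f(u_2),\ldots,f(u_l)\big)=0 .
\]
Let $\sum_{i,k}g_{e,i,k}a^iu^k$ be the Taylor series at the origin of $g_e(a,u):=P_e(a,f(u_1),\ldots,f(u_{l-1}))$. Since $u_{j+1}(a,u)=u_j(a,a\sigma(u))$, the relation says that near the origin
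\[
\sum_{e,i,k}g_{e,i,k}\,a^{i+k}f(u)^e\sigma(u)^k=0 .
\]
The coefficient of $a^N$ is the finite sum $\sum_e\sum_{k\leq N}g_{e,N-k,k}f(u)^e\sigma(u)^k$. By the independence of $f$ and $\sigma$, all the $g_{e,i,k}$ vanish. Thus $g_e=0$, and $P_e=0$ by the induction hypothesis.

Second, we show that $a,\sigma'(u_1),\ldots,\sigma'(u_L)$ are independent. If $\sigma'$ and $\sigma$ are independent, take $f=\sigma'$ above. Otherwise $Q(\sigma',\sigma)=0$ for a non-zero polynomial $Q$. Because $\sigma$ is transcendental, we may take $f(u)=u$ and find that $a,u_1,\ldots,u_{L+1}$ are independent. So are $a,\sigma(u_1),\ldots,\sigma(u_L)$, since $\sigma(u_j)=u_{j+1}/a$. Neither $\sigma'$ nor $u_j$ is constant, and hence neither is $\sigma'(u_j)$. The polynomial $Q(\sigma'(u_j),\cdot)$ is therefore non-zero, and $\sigma(u_j)$ is algebraic over $\R(\sigma'(u_j))$. The field $\R(a,\sigma'(u_1),\ldots,\sigma'(u_L))$ thus has transcendence degree $L+1$, as required.

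Finally, the identity in the statement extends to $\Omega$ by analyticity. In $\pi_1^{e_1}\cdots\pi_L^{e_L}$ the exponent of $\sigma'(u_{L+1-k})$ is $e_k+\cdots+e_L$. Distinct monomials in the $\pi_k$ are hence distinct monomials in $a$ and the $\sigma'(u_j)$, and so $P=0$.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $\Kc\subset\Zc_n$ be a Borel set with $T\Kc\subset\Kc$, let $D=[-R,R]^m$, let $\Theta\subset\R^d$ be open, and let $l\geq1$. Let $F\colon D\times\Kc\times\Theta\to D$ be Borel. Suppose that for each $\bm{\vartheta}_0\in\Theta$ there is $\delta>0$ such that:
\begin{itemize}
\item[(a)] the maps $F(\cdot,\z,\cdot)$ extend holomorphically to the complex $\delta$-neighborhood of $D\times\{\bm{\vartheta}_0\}$, with a bound that does not depend on $\z$;
\item[(b)] for some norm on $\R^m$, the maps $F(\cdot,\z,\bm{\vartheta})$ with $\z\in\Kc$ and real $\|\bm{\vartheta}-\bm{\vartheta}_0\|<\delta$ have a common Lipschitz constant less than one.
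\end{itemize}
Then the equation $\x(\z)=F(\x(T^l\z),\z,\bm{\vartheta})$ has a unique solution $\x_{\bm{\vartheta}}\colon\Kc\to D$. It is Borel, and $\bm{\vartheta}\mapsto\int\x_{\bm{\vartheta}}\dd\nu$ is real-analytic for every measure $\nu$ on $\Kc$.
\end{lemma}

\begin{proof}
The contraction principle gives existence, uniqueness, and measurability. Together with (a), it also gives $\sup_\z\|\x_{\bm{\vartheta}}(\z)-\x_{\bm{\vartheta}_0}(\z)\|=O(\|\bm{\vartheta}-\bm{\vartheta}_0\|)$. Let $\mathcal{B}$ be the Banach space of bounded Borel maps $\Kc\to\mathbb{C}^m$. By (a) and Cauchy's estimates, $\mathcal{F}(\x,\bm{\vartheta})(\z):=F(\x(T^l\z),\z,\bm{\vartheta})$ defines a holomorphic map from a neighborhood of $(\x_{\bm{\vartheta}_0},\bm{\vartheta}_0)$ in $\mathcal{B}\times\mathbb{C}^d$ to $\mathcal{B}$. By (b), the powers of its derivative $\partial_\x\mathcal{F}$ at that point decay geometrically, so $\mathrm{Id}-\partial_\x\mathcal{F}$ is invertible. The analytic implicit function theorem \cite[Section~10.2]{Dieudonne} gives a locally unique branch of fixed points that is holomorphic in $\bm{\vartheta}$. For real $\bm{\vartheta}$ near $\bm{\vartheta}_0$ this branch is $\x_{\bm{\vartheta}}$. Integration against $\nu$ is a bounded linear map, and the claim follows.
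\end{proof}

\begin{lemma}\label{lem:translates}
Let $f\colon\R\to\mathbb{C}$ be non-constant and continuously differentiable, with $f'(u)=O(e^{-|u|})$. If a complex measure $\nu$ on $\R$ satisfies $\int f(u+b)\dd\nu(u)=0$ for all $b\in\R$, then $\nu=0$.
\end{lemma}

\begin{proof}
Differentiating in $b$ and taking Fourier transforms gives $\widehat{f'}(\omega)\hat\nu(-\omega)=0$ for all $\omega$. The first factor is real-analytic and not identically zero, so its zeros are isolated. The continuous function $\hat\nu$ therefore vanishes.
\end{proof}

\begin{lemma}\label{lem:semialgebraic}
Let $S\subset\R^N\times\R^d$ be semialgebraic, with $N\geq d+2$, and let $V\subset\R^N$ be non-empty and open. There is a non-zero $\chi\in C_c^\infty(V)$ whose integral over $S_{\bm{\vartheta}}:=\{\bv:(\bv,\bm{\vartheta})\in S\}$ is zero for every $\bm{\vartheta}\in\R^d$.
\end{lemma}

\begin{proof}
Let $S$ be described by sign conditions on polynomials $f_1,\ldots,f_r$ in $(\bv,\bm{\vartheta})$. Let $F$ be any of the $2^r$ products of a subset of them, and let $e\geq1$ bound the degrees of these products. Where $F\neq0$, we have for every multi-index $\alpha$ and real $\lambda$ that
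\[
\partial_\bv^\alpha|F|^\lambda=|F|^\lambda F^{-|\alpha|}Q_\alpha(\bv,\bm{\vartheta},\lambda),
\]
where $Q_\alpha$ is a polynomial of degree at most $e|\alpha|$. This follows by induction, since one more derivative $\partial_i$ replaces $Q_\alpha$ by $F\partial_iQ_\alpha+(\lambda-|\alpha|)Q_\alpha\partial_iF$. The operator $\mathcal{D}=\sum_{|\alpha|,|\beta|\leq k}c_{\alpha\beta}\bv^\beta\partial_\bv^\alpha$ thus annihilates $|F|^\lambda$ on $\{F\neq0\}$, for all $\bm{\vartheta}$ and $\lambda$, provided that
\[
\sum_{\alpha,\beta}c_{\alpha\beta}\,\bv^\beta F^{k-|\alpha|}Q_\alpha=0 .
\]
The left side is a polynomial of degree at most $(e+1)k$ in $N+d+1$ variables. For all the products $F$ together, this imposes $O(k^{N+d+1})$ homogeneous linear conditions on the $\binom{k+N}{N}^2$ real coefficients $c_{\alpha\beta}$. Since $2N>N+d+1$, there is a solution $\mathcal{D}\neq0$ for large $k$. Its formal transpose $\mathcal{D}^\top$ is a non-zero operator with polynomial coefficients, so we can choose $\phi\in C_c^\infty(V)$ with $\chi:=\mathcal{D}^\top\phi\neq0$.

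Fix $\bm{\vartheta}$, and let $F$ be the product of those $f_j(\cdot,\bm{\vartheta})$ that are not identically zero. The set $\{F=0\}$ is Lebesgue-null, and $B:=S_{\bm{\vartheta}}\setminus\{F=0\}$ is a union of connected components of $\{F\neq0\}$. For $\lambda>k+1$, the function $1_B|F|^\lambda$ is of class $C^k$ on $\R^N$ and is annihilated by $\mathcal{D}$. Integration by parts gives $\int_B|F|^\lambda\chi\dd\bv=0$. This integral is holomorphic in $\lambda$ on $\operatorname{Re}\lambda>0$, so it vanishes for all $\lambda>0$. Letting $\lambda\downarrow0$ proves the claim.
\end{proof}

\end{document}
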